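# Learning composite functions with tree tensor networks: the gain and the limits of tree selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we quantify what is gained by selecting the dimension tree when a function on $[0,1)^d$ is learned with a tree tensor network acting on the binary digits of its variables. With one fixed tree per resolution, these networks approximate classical smoothness classes at near-optimal rates. Michel and Nouy suggested that variable trees may extend the reach of their model selection method to more structured functions. We study compositions $g\circ h$, where $g$ is an $s$-Hölder function of $p\le d$ variables and $h$ is a generic smooth map. We first determine the exponent of the worst-case approximate rank across every bipartition of the digits. We deduce that full networks need $\varepsilon^{-d/s+o(1)}$ parameters for accuracy $\varepsilon$ with the usual tree, and $\varepsilon^{-d_\star/s+o(1)}$ parameters with the best tree, where
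$$d_\star=\frac{2d(d+p)}{3d+p}.$$
This exponent is attained by a tensor train that reads the intermediate digits last. For sparse networks with variable trees, we place the corresponding exponent between $d(d+p)/(4d+2p)$ and $(2d+3p)/5$. In bounded least-squares regression with uniform design, penalized selection among uniformly bounded full networks with variable trees has worst-case risk $n^{-2s/(2s+d_\star)+o(1)}$. For $p<d$, tree selection therefore improves the rate polynomially. However, the effective dimension of the penalized estimator stays above $d/4$ even with sparsity, whereas other methods achieve $p$.

## 1 Introduction

In least-squares regression, a target $f^\star(x)=\mathbb E(Y\mid X=x)$ is estimated from $n$ independent copies of $(X,Y)$. Given model classes $M_m$ with complexities $C_m$, a standard strategy minimizes
$$\widehat{\mathcal R}_n(f)+\mathrm{pen}(m),\qquad \widehat{\mathcal R}_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2,$$
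over $m$ and $f\in M_m$. The penalty is of order $C_m/n$ up to logarithmic factors. The performance of the estimator then depends on how well models of small complexity approximate the target.

Michel and Nouy [14] developed this strategy for tree tensor networks. Their rates for smoothness classes use tensorization [11], in which the digits of the variables are treated as separate variables, together with the approximation results of Ali and Nouy [1, 2]. These rates use a single tree at each resolution, which reads the digits from coarse to fine. The selection method itself allows all trees. It is pointed out in [14, Sections 6.2 and 6.4] that the resulting approximation classes have not been studied, and that they may be useful for structured functions in high dimension.

We examine this possibility on compositions
$$f^\star=g\circ h,\qquad h:[0,1]^d\to\mathbb R^p\ \text{smooth},\qquad g\ \text{of Hölder regularity } s,\qquad 1\le p\le d .$$
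These functions can be estimated at the rate $n^{-2s/(2s+p)}$, up to logarithmic factors, without knowing $h$. See [5] for model selection methods and [17] for deep ReLU networks.

The closest result for tensor networks is that of Bachmayr, Nouy and Schneider [4]. They prove rates independent of $d$ for compositions that follow a dimension tree, so that each variable enters only once. A general inner map has no such structure. For tensorized functions, Lindsey [13] shows that univariate functions of bandwidth $K$ have ranks of order $\sqrt K$ in the usual ordering. Tindall, Stoudenmire and Levy [18] construct elementary functions on arbitrary trees over the digits and compare trees numerically. Tensors with large rank across all balanced partitions are known in algebraic complexity [15], but they do not come from compositions of smooth functions. We are not aware of published bounds that identify the best tree for the class above.

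Our main contribution is a set of upper and lower bounds for four approximation tools. For each tool, accuracy $\varepsilon$ requires between $\varepsilon^{-d_-/s+o(1)}$ and $\varepsilon^{-d_+/s+o(1)}$ parameters in the worst case over $g$. The worst-case risk of the penalized estimator of Section 5 lies between $n^{-2s/(2s+d_-)+o(1)}$ and $n^{-2s/(2s+d_+)+o(1)}$.

**Table 1.** Effective dimensions.

| Tool | Networks | Trees | $d_-$ | $d_+$ |
|---|---|---|---|---|
| $\Phi^{\mathcal F}$ | full | fixed | $d$ | $d$ |
| $\Phi^{\mathcal F}_\star$ | full | variable | $\dfrac{2d(d+p)}{3d+p}$ | $\dfrac{2d(d+p)}{3d+p}$ |
| $\Phi^{\mathcal S}$ | sparse | fixed | $\dfrac d2$ | $\dfrac{d+p}2$ |
| $\Phi^{\mathcal S}_\star$ | sparse | variable | $\dfrac{d(d+p)}{4d+2p}$ | $\dfrac{2d+3p}5$ |

The upper bounds hold for every $C^\infty$ map $h$. The lower bounds hold almost surely after an arbitrarily small Gaussian analytic perturbation of any such map. The approximation lower bounds allow any resolution and any arity, and the tree may depend on both $g$ and $h$. We work in base $2$ throughout.

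For full networks the exponents are exact, and tree selection gives a polynomial gain whenever $p<d$. For sparse networks our exponents do not match. They still show a polynomial gain from tree selection when $d>6p$, and they show that the penalized estimator is not minimax when $d\ge4p$.

Several ingredients have antecedents. Splitting an argument into three blocks of digits and neglecting the interaction of the last two is the idea of bipartite tables in computer arithmetic [7]. Placing coarse digits next to fine ones is known to compress the Fourier transform [19]. We locate a large tensor in an arbitrary tree by an orientation argument familiar from the theory of tangles [16], and we bound approximate ranks by the standard fourth-moment method. The main difficulty is that a single map $h$ must be hard for exponentially many bipartitions at once.

Section 2 introduces the networks. Section 3 gives the rank formula for composite functions, and Section 4 optimizes it over trees. Section 5 derives the statistical rates. The longer proofs are in the appendices.

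## 2 Tree tensor networks for tensorized functions

We equip $[0,1)^d$ with the uniform measure and write $\|\cdot\|_2$ for the $L^2$ norm. The constant $C$ may change from line to line. It may depend on the fixed parameters and on $h$, but never on $g$, the sample size $n$, the scale $J$ or the set of digits under consideration.

### 2.1 Digits and ranks

Write $x_\nu=\sum_{j\ge1}i_j^\nu2^{-j}$ with $i_j^\nu\in\{0,1\}$. The digits are indexed by $D=\{(j,\nu):j\ge1,\ 1\le\nu\le d\}$, and we set $D_t=\{(j,\nu)\in D:j\le t\}$. For $A\subset D$, let
$$x_A=\sum_{(j,\nu)\in A}i_j^\nu2^{-j}e_\nu .$$
Then $x=x_A+x_{A^c}$, and the two terms are independent.

Fix a degree $k\ge0$. The feature space $V_L$ at resolution $L\ge1$ consists of the functions that are polynomials of degree at most $k$ in each variable on every dyadic cube of side $2^{-L}$. We view such piecewise polynomials as functions of the digits.

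The rank $\operatorname{rank}_A(f)$ is the least $r$ such that $f$ is a sum of $r$ products of a function of the digits in $A$ and a function of the digits in $A^c$. For disjoint $A$ and $B$, we have the usual properties [9]
$$\operatorname{rank}_A=\operatorname{rank}_{A^c},\qquad \operatorname{rank}_{A\cup B}\le\operatorname{rank}_A\operatorname{rank}_B,\qquad \operatorname{rank}_A\le2^{|A|}.\tag{1}$$
Expanding in monomials of $x_A$ also gives
$$\operatorname{rank}_A(f)\le(k+1)^d\qquad\text{if } f\in V_L\text{ and }A\cap D_L=\emptyset.\tag{2}$$

### 2.2 Networks and their complexity

A *dimension tree* $T$ at resolution $L$ has root $D$. Its leaves are the singletons in $D_L$ and the $d$ *tails* $\{(j,\nu):j>L\}$. Each interior node $\alpha$ is partitioned by its set $S(\alpha)$ of at least two children.

A *linear tree* is given by an ordering of the leaves, and its interior nodes are the unions of initial segments. As in [2], $T_L$ denotes the linear tree that reads the digits level by level and then the tails.

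A network on $T$ has ranks $r_\alpha\ge1$, with $r_D=1$, and tensors $v^\alpha$. At a leaf, $v^\alpha$ forms $r_\alpha$ linear combinations $f^\alpha_l$ of the features. The features are the two indicator functions for a digit, and a basis of polynomials of degree at most $k$ for a tail. At an interior node,
$$f^\alpha_l=\sum_{(l_\beta)}v^\alpha_{l,(l_\beta)}\prod_{\beta\in S(\alpha)}f^\beta_{l_\beta},\qquad 1\le l\le r_\alpha .$$
The network represents $f=f^D_1$. Necessarily $\operatorname{rank}_\alpha(f)\le r_\alpha$, and every nonzero $f\in V_L$ has a representation with equality at all nodes [9].

As in [14], the *full complexity* counts all entries of the tensors, and the *sparse complexity* counts the nonzero entries. For a tool $\Phi$ in Table 1, $\Phi_c$ is the set of functions that have a representation of complexity at most $c$. The resolution is always free. The tree is $T_L$ for $\Phi^{\mathcal F}$ and $\Phi^{\mathcal S}$, and is arbitrary for $\Phi_\star^{\mathcal F}$ and $\Phi_\star^{\mathcal S}$.

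**Lemma 2.1.** *Let a network represent $f$, and let $\alpha$ be an interior node. Let $A_1,A_2,A_3$ partition $D$, each being a possibly empty union of sets in $S(\alpha)\cup\{\alpha^c\}$. Then $v^\alpha$ has at least $\prod_i\operatorname{rank}_{A_i}(f)$ entries and at least $\max_i\operatorname{rank}_{A_i}(f)$ nonzero entries.*

*Proof.* By (1), the product of the three ranks is at most $r_\alpha\prod_{\beta\in S(\alpha)}r_\beta$. Moreover, $f$ is a sum with one term for each nonzero entry of $v^\alpha$, and each term factorizes over $S(\alpha)\cup\{\alpha^c\}$. ∎

## 3 Ranks of composite functions

Fix $1\le p\le d$ and $s>0$. Let $\mathcal H^s$ be the set of functions $g:\mathbb R^p\to\mathbb R$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $1$, those of highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $1$. The inner map $h$ always belongs to $C^\infty([0,1]^d;\mathbb R^p)$.

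For integers $J\ge1$ and $0\le\tau\le J/2$, the block of *intermediate digits* is
$$B_\tau=D_{J-\tau}\setminus D_\tau,\qquad |B_\tau|=d(J-2\tau).$$
The ranks needed for accuracy $2^{-sJ}$ are governed by
$$w_J(A)=\min_{0\le\tau\le J/2}\Big\{(d+p)\tau+\min\big(|B_\tau\cap A|,\ |B_\tau\setminus A|\big)\Big\}.\tag{3}$$
The formula counts the bits that the two sides of a bipartition must share. They share the $d\tau$ coarse digits. One side then passes on its intermediate digits, together with $p\tau$ bits describing the displacement of $h$ caused by its fine digits.

### 3.1 Upper bound

**Proposition 3.1.** *Let $g\in\mathcal H^s$, $J\ge1$, $0\le\tau\le J/2$ and $L=\lceil\max(s,1)J\rceil$. There is a piecewise constant $f_\tau\in V_L$ such that $\|g\circ h-f_\tau\|_\infty\le C2^{-sJ}$ and, for all $A\subset D$,*
$$\operatorname{rank}_A(f_\tau)\le CJ^p\,2^{(d+p)\tau+\min(|B_\tau\cap A|,|B_\tau\setminus A|)}.$$

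*Proof.* See Appendix A.1. ∎

### 3.2 Lower bound for generic inner maps

A matching lower bound needs an assumption on $h$, since $h$ could be constant or a coordinate projection. Fix any $h_0\in C^\infty([0,1]^d;\mathbb R^p)$ and any $\varrho>0$, and let
$$h(x)=h_0(x)+\varrho\sum_{\gamma\in\mathbb N_0^d}\xi_\gamma\frac{x^\gamma}{\gamma!},\tag{4}$$
where the $\xi_\gamma$ are independent standard Gaussian vectors in $\mathbb R^p$. The series is almost surely entire.

**Theorem 3.2.** *Almost surely, the map (4) has the following property. For all $s,\epsilon>0$ and all sufficiently large $J$, there is a trigonometric polynomial $g_J\in\mathcal H^s$ with $\|g_J\|_\infty\le2^{-sJ}$ such that every dyadic piecewise polynomial $f$, of any degree and resolution, with*
$$\|g_J\circ h-f\|_2\le J^{-1}2^{-sJ}$$
*satisfies*
$$\operatorname{rank}_A(f)\ge2^{w_J(A)-\epsilon J}\qquad\text{for all }A\subset D.\tag{5}$$

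*Proof.* See Appendix A.2. ∎

We call $h$ *generic* if it has this property. Since $h_0$ and $\varrho$ are arbitrary, generic maps are dense in $C^\infty$. Note that $g_J$ does not depend on $A$. This is what allows the tree to be chosen after the target.

## 4 Complexity estimates for fixed and variable trees

### 4.1 Approximation rates

**Theorem 4.1.** *Let $\Phi$ be a tool in Table 1, with exponents $d_-$ and $d_+$.*

*(i) For every smooth $h$, every $g\in\mathcal H^s$ and every $J\ge1$, there is $f\in\Phi_c$, represented on a linear tree, such that*
$$c\le CJ^C2^{d_+J},\qquad\|g\circ h-f\|_\infty\le C2^{-sJ}.$$

*(ii) Let $h$ be generic and $\epsilon>0$. For all sufficiently large $J$, there is $g_J\in\mathcal H^s$ with $\|g_J\|_\infty\le2^{-sJ}$ such that*
$$\|g_J\circ h-f\|_2>J^{-1}2^{-sJ}\qquad\text{for all }f\in\Phi_c,\quad c\le2^{(d_--\epsilon)J}.$$

*Proof of (i).* The sparse tools are treated in Appendices B.1 and B.2. For the full tools we use Proposition 3.1. The leaf ranks of $f_\tau$ are at most $2$. Hence, if its ranks on a linear tree are at most $r$, its full complexity on that tree is at most $CJr^2$.

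For $\Phi^{\mathcal F}$, take $\tau=0$. All ranks are then at most $CJ^p2^{dJ/2}$.

For $\Phi_\star^{\mathcal F}$, take $\tau=\lfloor dJ/(3d+p)\rfloor$ and any linear tree that reads the digits of $B_\tau$ last. An interior node disjoint from $B_\tau$ has rank at most $CJ^p2^{(d+p)\tau}$. Any other interior node has its complement in $B_\tau$, so its rank is at most $2^{d(J-2\tau)}$ by (1). Both bounds are at most $CJ^p2^{d_\star J/2}$. ∎

Part (ii) follows from Theorem 3.2, applied with $\epsilon/4$, and the next lemma.

**Lemma 4.2.** *Let $J\ge2$. If $f\in\Phi_c$ satisfies (5), then $c\ge C^{-1}2^{(d_--3\epsilon)J}$, where $C$ depends only on $d$ and $k$.*

*Proof.* By (5), $f\ne0$, so $c\ge1$. Let $f$ be represented on a tree $T$ at resolution $L$.

*Fixed trees.* Let $t=\lfloor J/2\rfloor$. Formula (3) gives $w_J(D_t)=dt$. If $L\le t$, then $\operatorname{rank}_{D_t}(f)\le(k+1)^d$ by (2), and the claim follows from (5) and $c\ge1$. Otherwise $D_t$ is a node of $T_L$. We apply Lemma 2.1 at its parent to the partition $(D_t,D_t^c,\emptyset)$. This gives $c\ge\operatorname{rank}_{D_t}(f)^2$ for full networks and $c\ge\operatorname{rank}_{D_t}(f)$ for sparse networks, and (5) concludes.

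*Variable trees.* Set
$$\ell(A)=\min_{0\le\tau\le J/2}\{(d+p)\tau+|B_\tau\cap A|\},$$
and call $A$ *light* if $\ell(A)\le\ell(A^c)$. A light set satisfies $w_J(A)=\ell(A)$. If $A$ contains at most one element of $D_J$, then $\ell(A)\le1\le\ell(A^c)$, so $A$ is light.

By grouping children and splitting tails, refine $T$ into a finite binary tree whose leaves each contain at most one element of $D_J$. Start at the root and move to a child that is not light for as long as there is one. The complement of the current node is always light, and we never reach a leaf. We therefore stop at an interior node whose complement and two children are all light. Call these three sets $A_1,A_2,A_3$.

Let $\tau_i$ attain $\ell(A_i)$, and number the sets so that $\tau:=\tau_3$ is the largest. Then $B_\tau\subset B_{\tau_i}$ for each $i$. Since the $A_i$ partition $D$,
$$\sum_{i=1}^3w_J(A_i)\ge(d+p)\tau+|B_\tau|=dJ-(d-p)\tau,\qquad w_J(A_3)\ge(d+p)\tau .$$
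Let $r_i=\operatorname{rank}_{A_i}(f)$. By (1), $r_3\le r_1r_2$, so $r_1r_2r_3\ge r_3^2$. With (5), we obtain
$$\log_2(r_1r_2r_3)\ge\max\{dJ-(d-p)\tau,\ 2(d+p)\tau\}-3\epsilon J\ge\Big(\frac{2d(d+p)}{3d+p}-3\epsilon\Big)J,\tag{6}$$
$$\log_2\max_ir_i\ge\max\Big\{\frac{dJ-(d-p)\tau}3,\ (d+p)\tau\Big\}-\epsilon J\ge\Big(\frac{d(d+p)}{4d+2p}-\epsilon\Big)J.\tag{7}$$
Indeed, in each maximum the first term is nonincreasing in $\tau$ and the second is increasing. They meet at $\tau=dJ/(3d+p)$ in (6), and at $\tau=dJ/(4d+2p)$ in (7).

If the final node is contained in a tail, then all $r_i\le(k+1)^d$ by (2), and the claim follows from (6), (7) and $c\ge1$. Otherwise its two children are unions of children of a single interior node of $T$, and Lemma 2.1 concludes. ∎

**Remark 4.3 (Largest rank).** The number $d(d+p)/(4d+2p)$ is the exact exponent of the largest rank, minimized over binary trees. The lower bound is (7). For the upper bound, take $\tau=\lfloor dJ/(4d+2p)\rfloor$, split the root into $B_\tau$ and $B_\tau^c$, and split $B_\tau$ into two nearly equal parts. By Proposition 3.1 and (1), every rank of $f_\tau$ on such a tree is at most $CJ^p\max(2^{(d+p)\tau},2^{d(J-2\tau)/2})$. A better lower bound for $\Phi_\star^{\mathcal S}$ therefore cannot come from the largest rank alone.

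### 4.2 Approximation classes

Following [14], let $E(f,\Phi_c)$ be the $L^2$ distance from $f$ to $\Phi_c$, and let
$$\mathcal A^\alpha_\infty(\Phi)=\Big\{f:\sup_{c\ge1}c^\alpha E(f,\Phi_c)<\infty\Big\}.$$
The function $g_J$ in Theorem 4.1 changes with the scale. The next result gives the lower bound for a single function.

**Corollary 4.4.** *Let $h$ be generic. The set $\{g\circ h:g\in\mathcal H^s\}$ is contained in $\mathcal A^\alpha_\infty(\Phi)$ if $\alpha<s/d_+$, and is not contained in it if $\alpha>s/d_-$.*

*Proof.* See Appendix B.3. ∎

In particular, for $p<d$ and $s/d<\alpha<s/d_\star$, composite functions already separate $\mathcal A^\alpha_\infty(\Phi^{\mathcal F})$ from $\mathcal A^\alpha_\infty(\Phi_\star^{\mathcal F})$.

## 5 Least-squares inference for composite functions

Let $X$ be uniform on $[0,1)^d$ and $Y=f^\star(X)+W$, where $\|f^\star\|_\infty\le1$. The noise $W$ is centered, independent of $X$ and bounded by $1$. The excess risk is $\mathcal E(f)=\|f-f^\star\|_2^2$.

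### 5.1 Oracle inequality

Fix a tool $\Phi$ and a bound $R\ge2$. A model $m$ specifies a resolution, a binary tree allowed by $\Phi$, and ranks. For sparse tools, it also specifies the set $\Lambda^\alpha$ of entries of each $v^\alpha$ that may be nonzero. We require $|\Lambda^\alpha|\ge r_\alpha$. This loses no nonzero function, since unused indices can be deleted from the leaves upwards.

Let $C_m$ be the number of free entries, and let $M_m$ be the set of represented functions that are bounded by $R$. We use a penalty of the order considered in [14, Section 5.2],
$$\mathrm{pen}(m)=\lambda\,\frac{C_m\log(2C_m)\log n}{n}.\tag{8}$$
The pair $(\hat m,\hat f)$ minimizes $\widehat{\mathcal R}_n(f)+\mathrm{pen}(m)$ over $m$ and $f\in M_m$, up to an error $1/n$.

The following inequality is of a standard type. We keep the penalty on the left-hand side because the lower bound on the risk needs it.

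**Proposition 5.1.** *There is $\lambda_0$, depending only on $R$, $d$ and $k$, such that for $\lambda\ge\lambda_0$ and $n\ge2$,*
$$\mathbb E\big[\mathcal E(\hat f)+\mathrm{pen}(\hat m)\big]\le2\inf_m\inf_{f\in M_m}\{\mathcal E(f)+\mathrm{pen}(m)\}+\frac Cn .$$

*Proof.* See Appendix C. ∎

### 5.2 Rates of convergence

**Theorem 5.2.** *Let $\Phi$ be a tool in Table 1 and fix $\lambda\ge\lambda_0$. For every smooth $h$ and $n\ge2$,*
$$\sup_{g\in\mathcal H^s}\mathbb E\|\hat f-g\circ h\|_2^2\le Cn^{-\frac{2s}{2s+d_+}}(\log n)^C,$$
*where the expectation is taken with $f^\star=g\circ h$. If $h$ is generic, then for every $\epsilon>0$ and all sufficiently large $n$,*
$$\sup_{g\in\mathcal H^s}\mathbb E\|\hat f-g\circ h\|_2^2\ge n^{-\frac{2s}{2s+d_-}-\epsilon}.$$

*Proof.* For the upper bound, choose $J$ with $2^J\asymp n^{1/(2s+d_+)}$. For large $n$, the approximation in Theorem 4.1(i) is bounded by $R$, and we insert it in Proposition 5.1.

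For the lower bound, fix $0<\eta<d_-/2$ and let $J$ be the least integer with $2^{(2s+d_--2\eta)J}\ge n$. Take $f^\star=g_J\circ h$ from Theorem 4.1(ii), applied with $\eta$. Proposition 5.1, with $f=0$ in one fixed model, gives
$$\mathbb E\,\mathrm{pen}(\hat m)\le2\cdot2^{-2sJ}+C\frac{\log n}n .$$
Hence
$$\mathbb E\,C_{\hat m}\le C(n2^{-2sJ}+1)\le C2^{(d_--2\eta)J}.$$
By Markov's inequality, for large $n$ we have $C_{\hat m}\le2^{(d_--\eta)J}$ with probability at least $1/2$. On this event, $\|\hat f-f^\star\|_2>J^{-1}2^{-sJ}$. The risk is therefore at least
$$C^{-1}(\log n)^{-2}\,n^{-2s/(2s+d_--2\eta)},$$
and we take $\eta$ small. ∎

For comparison, fix $h$ and use truncated least squares with piecewise polynomials in the variable $h(x)$. By [8, Theorem 11.3], this has risk $O((\log n/n)^{2s/(2s+p)})$ on the same class. Thus, for generic $h$, the estimator $\hat f$ misses the minimax rate by a power of $n$ whenever $d_->p$. This holds for both full tools when $p<d$, and for all four tools when $d\ge4p$.

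**Example 5.3.** Let $d=3$, $p=1$ and $s=1$, with $h$ generic. Up to factors $n^{o(1)}$, full networks have worst-case risk $n^{-2/5}$ with the fixed tree and $n^{-5/11}$ with tree selection. The rate $n^{-2/3}$ is achievable by other methods.

**Remark 5.4 (Bounded parameters).** The models of [14] bound the parameters, whereas ours bound the function. Their models are subsets of ours that contain $0$. Proposition 5.1 and the lower bound in Theorem 5.2 hold for any such subsets with the penalty (8), by the same proofs.

We claim the upper bound only for our models, for the following reason. Take $k=0$, indicator features and the $\ell^\infty$ operator norms of [14, Section 3.4]. A network of radius $R$ is then a multilinear form bounded by $R$ on a product of unit $\ell^\infty$ balls. Evaluating it at independent random sign vectors shows that the squares of its $2^{dL}$ values sum to at most $R^2$. Hence $\|f\|_2\le R2^{-dL/2}$, which is too restrictive at high resolution.

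## References

1. M. Ali, A. Nouy. Approximation theory of tree tensor networks: tensorized univariate functions, Parts I and II. arXiv:2007.00118, arXiv:2007.00128.
2. M. Ali, A. Nouy. Approximation theory of tree tensor networks: tensorized multivariate functions. arXiv:2101.11932.
3. M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
4. M. Bachmayr, A. Nouy, R. Schneider. Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions. arXiv:2112.01474.
5. Y. Baraud, L. Birgé. Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 2014.
6. E. Candès, L. Demanet, L. Ying. Fast computation of Fourier integral operators. *SIAM J. Sci. Comput.* 29, 2007.
7. D. Das Sarma, D. Matula. Faithful bipartite ROM reciprocal tables. *Proc. 12th IEEE Symposium on Computer Arithmetic*, 1995.
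8. L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
9. W. Hackbusch. *Tensor Spaces and Numerical Tensor Calculus.* Springer, 2012.
10. B. Khavari, G. Rabusseau. Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827.
11. B. Khoromskij. $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling. *Constr. Approx.* 34, 2011.
12. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
13. M. Lindsey. Multiscale interpolative construction of quantized tensor trains. arXiv:2311.12554.
14. B. Michel, A. Nouy. Learning with tree tensor networks: complexity estimates and model selection. arXiv:2007.01165.
15. R. Raz, A. Yehudayoff. Balancing syntactically multilinear arithmetic circuits. *Comput. Complexity* 17, 2008.
16. N. Robertson, P. Seymour. Graph minors. X. Obstructions to tree-decomposition. *J. Combin. Theory Ser. B* 52, 1991.
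17. J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 2020.
18. J. Tindall, E. M. Stoudenmire, R. Levy. Compressing multivariate functions with tree tensor networks. arXiv:2410.03572.
19. K. Woolfe, C. Hill, L. Hollenberg. Scale invariance and efficient classical simulation of the quantum Fourier transform. arXiv:1406.0931.

## A Proofs of Section 3

### A.1 Proof of Proposition 3.1

Let $\bar s=\max(s,1)$. Changing the argument of $g$ by $O(2^{-\bar sJ})$ changes its value by $O(2^{-sJ})$. We may therefore replace $x$ by $u+y+z$, where
$$u=x_{D_\tau},\qquad y=x_{B_\tau},\qquad z=x_{D_L\setminus D_{J-\tau}}.$$
We have $|y|\le\sqrt d\,2^{-\tau}$ and $|z|\le\sqrt d\,2^{\tau-J}\le\sqrt d\,2^{-J/2}$.

Let $\sigma_{j,\nu}(u)$ be a nearest point to $2^{-j}\partial_\nu h(u)$ in the lattice $L^{-1}2^{-J}\mathbb Z^p$, and set
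$$\sigma(u,z)=\sum_{(j,\nu)\in D_L\setminus D_{J-\tau}}i_j^\nu\,\sigma_{j,\nu}(u).$$
The sum has at most $dL$ terms, so $|\sigma(u,z)-h'(u)z|\le C2^{-J}$. All values of $\sigma$ thus lie in a fixed set $\Sigma$ of at most $CJ^p2^{p\tau}$ lattice points. Moreover, $\sigma(u,z)=\sigma(u,z_A)+\sigma(u,z_{A^c})$ for every $A$.

Let $P_{u+y}(z)$ be the Taylor polynomial of degree $\lceil2\bar s\rceil$ of $z\mapsto h(u+y+z)$ at $0$. Its error is $O(2^{-\bar sJ})$. With $\vartheta=h(u+y)+\sigma(u,z)$, we have
$$|P_{u+y}(z)-\vartheta|\le C\big(|y||z|+|z|^2+2^{-J}\big)\le C2^{-J}.$$
By Taylor's formula for $g$, the function
$$f_\tau=\sum_{|\gamma|\le\lceil s\rceil-1}\frac{\partial^\gamma g(\vartheta)}{\gamma!}\big(P_{u+y}(z)-\vartheta\big)^\gamma$$
has the required accuracy. It depends only on the digits in $D_L$.

Once $u$, $y$ and the value of $\sigma$ are given, $f_\tau$ is a polynomial in $z$ whose degree is at most a constant $k'$. Fix the digits in $A^c$. As a function of the digits in $A$, $f_\tau$ then lies in the span of
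$$\mathbf 1[u_A=u^0_A]\ \mathbf 1[y_A=y^0]\ \mathbf 1[\sigma(u^0,z_A)=\sigma^0]\ z_A^\kappa.\tag{9}$$
Here $u^0$ ranges over the $2^{d\tau}$ values of $u$, $y^0$ ranges over the $2^{|B_\tau\cap A|}$ values of $y_A$, $\sigma^0\in\Sigma$ and $|\kappa|\le k'$. This family does not depend on the fixed digits, so
$$\operatorname{rank}_A(f_\tau)\le CJ^p2^{(d+p)\tau+|B_\tau\cap A|}.$$
The same argument applies to $A^c$. ∎

### A.2 Proof of Theorem 3.2

It suffices to treat each rational $\epsilon>0$ separately. Let $\eta=\epsilon/3$ and choose an integer $j_0\ge2$ such that $q:=2^{j_0-1}\ge(d+1)/\eta$. The dyadic cubes
$$Q_l=2(l-1)2^{-j_0}e_1+[0,2^{-j_0})^d,\qquad1\le l\le q,$$
are separated by at least $2^{-j_0}$ in the first coordinate. Constants in this proof may depend on $j_0$ and $\varrho$.

Let $J\ge j_0$, $K=2^J$ and $\Omega=\{K+1,\dots,2K\}^p$. Define
$$G(t)=K^{-p/2}\sum_{\omega\in\Omega}\zeta_\omega e^{\mathrm i\omega\cdot t},$$
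where the $\zeta_\omega$ are independent standard complex Gaussian variables, independent of $h$. We will show that, for each bipartition, $\operatorname{Re}G\circ h$ is far from low rank on at least one of the cubes.

**Step 1: a fourth-moment criterion.** Let $A\subset D_J$ and $A'=D_J\setminus A$. For independent uniform points $x,\tilde x$ of $Q_l$, put
$$u=x_A,\quad\tilde u=\tilde x_A,\quad v=x_{A'},\quad\tilde v=\tilde x_{A'},\quad z=x_{D\setminus D_J}.$$
These five variables are independent. For a bounded function $F$, let $F_z$ be the matrix $(F(u+v+z))_{u,v}$ divided by the square root of its number of entries. With $S_4$ the Schatten norm of order four, set
$$\|F\|_{l,A}^4=\mathbb E_z\|F_z\|_{S_4}^4=\mathbb E\Big[F(u+v+z)\,\overline{F(\tilde u+v+z)}\,F(\tilde u+\tilde v+z)\,\overline{F(u+\tilde v+z)}\Big].$$
This defines a seminorm that is invariant under complex conjugation.

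Suppose that $\operatorname{rank}_{\tilde A}(f)\le r$ for some $\tilde A\subset D$ with $\tilde A\cap D_J=A$. Then $f_z$ has rank at most $r$ for almost every $z$. By Cauchy–Schwarz, the squares of the $r$ largest singular values of $F_z$ sum to at most $\sqrt r\,\|F_z\|_{S_4}^2$. The Eckart–Young theorem and Jensen's inequality give
$$\mathbb E_{Q_l}|F-f|^2\ge\mathbb E_{Q_l}|F|^2-\sqrt r\,\|F\|_{l,A}^2,\tag{10}$$
where $\mathbb E_{Q_l}$ is the average over $Q_l$. Since $w_J(\tilde A)=w_J(A)$, only the $2^{dJ}$ subsets of $D_J$ need to be considered.

**Step 2: averaging over the outer function.** Let
$$Z_{l,A}(h)=\mathbb E_\zeta\|G\circ h\|_{l,A}^4\ge0 .$$
We have $\mathbb E\,G(t)\overline{G(t')}=\mathbb E_\omega e^{\mathrm i\omega\cdot(t-t')}$, with $\omega$ uniform on $\Omega$. Wick's formula gives two pairings, which are exchanged by swapping $A$ and $A'$. Thus $Z_{l,A}=I_{l,A}+I_{l,A'}$, where $I_{l,A}=\mathbb E\,e^{\mathrm i\Theta(h)}$ and
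$$\Theta(h)=\omega\cdot\big(h(a+\delta)-h(a)\big)-\omega'\cdot\big(h(a+\delta+\delta')-h(a+\delta')\big).$$
The expectation is over independent uniform $\omega,\omega'\in\Omega$ and over
$$a=\tilde u+v+z,\qquad\delta=u-\tilde u,\qquad\delta'=\tilde v-v .$$
All four vertices of this parallelogram lie in $Q_l$.

**Step 3: decoupling the cubes.** Fix one parallelogram $(a_l,\delta_l,\delta'_l)$ in each $Q_l$, together with frequencies $\omega_l,\omega_l'\in\Omega$. Under (4), $\sum_l\Theta_l(h)$ is Gaussian. We claim that its variance $V$ satisfies
$$V\ge2c_0\sum_{l=1}^q\Big(|\omega_l-\omega_l'|^2|\delta_l|^2+K^2|\delta_l|^2|\delta_l'|^2\Big),\tag{11}$$
with $c_0>0$ depending only on $d$, $j_0$ and $\varrho$.

For a real polynomial $P$, define the vector
$$\Xi(P)=\sum_l\Big[\omega_l\big(P(a_l+\delta_l)-P(a_l)\big)-\omega_l'\big(P(a_l+\delta_l+\delta_l')-P(a_l+\delta_l')\big)\Big].$$
Then $V=\varrho^2\sum_\gamma|\Xi(x^\gamma/\gamma!)|^2$. By Cauchy–Schwarz, $|\Xi(P)|^2\le CV$ whenever the degree and the coefficients of $P$ are bounded by constants.

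Fix $l$. Let $\Pi(x)=\prod_b(x_1-b_1)^2$, where $b$ runs over the vertices in the other cubes. On $Q_l$ we have $\Pi\ge2^{-8qj_0}$. Let
$$\chi=1-\prod_{b'}\Big(1-\frac{\Pi}{\Pi(b')}\Big),$$
where $b'$ runs over the four vertices in $Q_l$. The polynomial $\chi$ equals $1$ at these four vertices and $0$ at all the others. Its degree and coefficients are bounded in terms of $j_0$.

Drop the index $l$, and write $e=\delta/|\delta|$ and $e'=\delta'/|\delta'|$. Direct substitution gives
$$\Xi\big(\chi(x)\,e\cdot x\big)=(\omega-\omega')|\delta|,$$
$$\Xi\Big(\chi(x)\,\big(e\cdot(x-a-\tfrac\delta2)\big)\big(e'\cdot(x-a-\tfrac\delta2)\big)\Big)=-\omega'\,|\delta||\delta'|\big(1+(e\cdot e')^2\big).$$
Since $|\omega'|\ge K$, each of the $2q$ terms in (11) is at most $CV$. This is also true of any term that vanishes because $\delta=0$ or $\delta'=0$. The claim follows.

Now expand $\prod_lZ_{l,A}=\prod_l(I_{l,A}+I_{l,A'})$, using independent parallelograms and frequencies in the different cubes. Since $|\mathbb E_he^{\mathrm i\sum_l\Theta_l(h)}|=e^{-V/2}$, (11) yields
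$$\mathbb E_h\prod_{l=1}^qZ_{l,A}\le\prod_{l=1}^q(H_{l,A}+H_{l,A'}),\qquad H_{l,A}=\mathbb E\,e^{-c_0|\omega-\omega'|^2|\delta|^2-c_0K^2|\delta|^2|\delta'|^2}.\tag{12}$$

**Step 4: counting digits.** For $0\le t\le J$,
$$\mathbb P(|\delta|_\infty\le2^{-t})\le3^d\,2^{dj_0}\,2^{-|A\cap D_t|}.$$
Indeed, given $\tilde u$, this event confines $u$ to at most $3^d$ dyadic cubes of side $2^{-t}$. Each of these cubes prescribes at least $|A\cap D_t|-dj_0$ free digits. The same bound holds for the independent variable $\delta'$, with $A'$ in place of $A$.

Let $t$ and $t'$ be the largest integers in $\{0,\dots,J\}$ such that $|\delta|_\infty\le2^{-t}$ and $|\delta'|_\infty\le2^{-t'}$. If $t<J$, then $|\delta|>2^{-t-1}$, and summing a Gaussian over $\mathbb Z^p$ gives
$$\mathbb E_{\omega,\omega'}\,e^{-c_0|\omega-\omega'|^2|\delta|^2}\le C2^{-p(J-t)}.$$
This bound is trivial for $t=J$. If $t+t'<J$, then $K|\delta||\delta'|\ge2^{J-t-t'-2}$. In all cases, therefore,
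$$e^{-c_0K^2|\delta|^2|\delta'|^2}\le C2^{-d(J-t-t')_+}.$$
Moreover, $|A'\cap D_{t'}|+d(J-t-t')_+\ge|A'\cap D_{J-t}|$. Summing over the values of $(t,t')$, we get
$$H_{l,A}\le CJ^2\max_{0\le t\le J}2^{-\left(|A\cap D_t|+|A'\cap D_{J-t}|+p(J-t)\right)}.$$

Put $\tau=\min(t,J-t)$. The first two terms in the exponent sum to $d\tau+|B_\tau\cap A|$ if $t\ge J/2$, and to $d\tau+|B_\tau\setminus A|$ otherwise. The third term is at least $p\tau$. Hence $H_{l,A}\le CJ^22^{-w_J(A)}$. Since $w_J(A')=w_J(A)$, (12) becomes
$$\mathbb E_h\prod_{l=1}^qZ_{l,A}\le\big(CJ^22^{-w_J(A)}\big)^q,$$
with a deterministic constant $C$.

**Step 5: all bipartitions at once.** Markov's inequality and a union bound give
$$\mathbb P\Big(\exists A\subset D_J:\ \min_lZ_{l,A}>2^{\eta J-w_J(A)}\Big)\le2^{dJ}\big(CJ^22^{-\eta J}\big)^q\le(CJ^2)^q2^{-J}.$$
This is summable in $J$. By the Borel–Cantelli lemma, almost surely the following holds for all large $J$: every $A\subset D_J$ has an index $l(A)$ with
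$$Z_{l(A),A}(h)\le2^{\eta J-w_J(A)}.$$
This event does not depend on $s$. We fix such a map $h$.

**Step 6: choosing the outer function.** Let $F=\operatorname{Re}G\circ h$ and $\theta=1/(16q)$. For large $J$, the following three properties hold together with positive probability over $\zeta$.

(a) *For all $A\subset D_J$, $\|F\|_{l(A),A}^4\le2^{2\eta J-w_J(A)}$.* Every seminorm $N$ of a centered Gaussian vector satisfies $\mathbb EN^{4q}\le C_q(\mathbb EN^4)^q$, with $C_q$ depending only on $q$ [12, Corollary 3.2]. Also $\|F\|_{l,A}\le\|G\circ h\|_{l,A}$. So (a) fails with probability at most $C_q2^{dJ-\eta qJ}\le C_q2^{-J}$.

(b) *$\|G\|_\infty\le C\sqrt J$.* By Bernstein's inequality, $\|G\|_\infty$ is at most twice the maximum of $|G|$ on a grid of $(CK)^p$ points. At each point, $\mathbb P(|G|>\rho)=e^{-\rho^2}$. So (b) fails with probability $o(1)$ if its constant is large enough.

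(c) *For all $l$, $\mathbb E_{Q_l}|F|^2\ge\theta^2/2$.* Each $F(x)$ is a centered Gaussian of variance $1/2$, so $\mathbb P(|F(x)|\le\theta)\le2\theta$. By Markov's inequality, $|F|\le\theta$ on half of $Q_l$ with probability at most $4\theta$. So (c) fails with probability at most $1/4$.

Fix such a realization and let $g_J=c_1J^{-1/2}2^{-sJ}\operatorname{Re}G$. By (b) and Bernstein's inequality, a small constant $c_1>0$ ensures that $g_J\in\mathcal H^s$ and $\|g_J\|_\infty\le2^{-sJ}$.

Suppose that $f$ violates (5) for some set $\tilde A$, and let $A=\tilde A\cap D_J$. We apply (10) on $Q_{l(A)}$ to $f/(c_1J^{-1/2}2^{-sJ})$, with $r<2^{w_J(A)-3\eta J}$. By (a) and (c),
$$\|g_J\circ h-f\|_2^2\ge c_1^2J^{-1}2^{-2sJ}\,2^{-dj_0}\Big(\frac{\theta^2}2-2^{-\eta J/2}\Big).$$
For large $J$, this exceeds $J^{-2}2^{-2sJ}$. ∎

## B Proofs of Section 4

For Theorem 4.1(i), we may round $J$ up to a multiple of $10$. A network on a linear tree carries a vector along the tree and multiplies it, at each digit, by a matrix depending on that digit. We construct these matrices and count their nonzero entries. The tails only contribute the constant function $1$.

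### B.1 Sparse networks with the fixed tree

Use $f_\tau$ from Appendix A.1 with $\tau=J/2$, so that $B_\tau=\emptyset$. While reading $D_\tau$, we carry the indicator vector of the digits read so far. At each later node $A\subset D_L$, we carry the functions (9). There are at most $CJ^p2^{(d+p)J/2}$ of them.

Suppose that the digit $(j,\nu)$ is added to $A$. If it equals $0$, the functions are unchanged. If it equals $1$, the index $\sigma^0$ is shifted by $\sigma_{j,\nu}(u^0)$, and the monomial $(z_A+2^{-j}e_\nu)^\kappa$ expands into at most $k'+1$ monomials in $z_A$. Each row of each matrix thus has a bounded number of nonzero entries.

Finally, $f_\tau$ is a linear combination of the functions (9) for $A=D_L$. The sparse complexity is at most $CJ^{p+1}2^{(d+p)J/2}$. ∎

### B.2 Sparse networks with variable trees

As in fast methods for oscillatory integrals [6], we reduce part of the computation to Fourier transforms. Tree selection lets us carry them out inside the network, by inserting digits on which the approximation does not depend.

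Let $N=2^{J/5}$ and $\tau=2J/5$. Keep $L$, $u$, $y$ and $z$ from Appendix A.1, and let $u'=x_{D_{J/5}}$. Then $y=N^{-3}\bar y$ with $\bar y\in\{0,\dots,N-1\}^d$, and
$$|u-u'|\le CN^{-1},\qquad|y|\le CN^{-2},\qquad|z|\le CN^{-3}.$$

**Local frequencies.** On the dyadic cube with corner $u$ and side $N^{-2}$, the map $h$ takes values in $h(u)+C_0N^{-2}[-1,1]^p$ for a constant $C_0\ge1$. On $[-\pi,\pi]^p$, the function $t\mapsto g(h(u)+C_0N^{-2}t)$ is a polynomial with bounded degree and coefficients, plus a remainder of $C^s$ norm $O(N^{-2s})$.

Multiply both parts by a smooth cutoff that equals $1$ on $[-1,1]^p$ and is supported in $(-\pi,\pi)^p$. By Jackson's theorem, each product is within $O(N^{-5s})$ of a trigonometric polynomial of degree $N^3$. Hence
$$g(h(x))=\sum_\omega c_\omega(u)\,e^{\mathrm i\omega\cdot h(u+y+z)}+O(2^{-sJ}),\qquad|c_\omega(u)|\le C.$$
The sum runs over $O(N^{3p})$ frequencies of size $O(N^5)$, and this set of frequencies does not depend on $u$.

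**Expansion of the phase.** Let $\psi=\omega\cdot h$. Its derivatives of each fixed order are $O(N^5)$. Let $a(u)\in\mathbb Z^d$ be a nearest point to $\nabla\psi(u)/(2\pi N^2)$, and write
$$\psi(u+y+z)=\psi(u)+\nabla\psi(u)\cdot z+\frac{2\pi\,a(u)\cdot\bar y}N+\frac12y^T\nabla^2\psi(u')\,y+\Delta_u(y,z).$$
Taylor's formula gives
$$|\Delta_u|\le CN^2|y|+CN^5\big(|u-u'||y|^2+|y||z|+|z|^2+|y+z|^3\big)\le C.$$
By a Taylor expansion of sufficiently high fixed order, $\Delta_u$ is within $O(2^{-(s+p)J})$ of a polynomial in $(y,z)$. Truncating the exponential series, we see that $e^{\mathrm i\Delta_u}$ is within $O(2^{-(s+p)J})$ of a polynomial in $(y,z)$ of degree $O(J)$, with coefficients depending on $u$.

Thus $g\circ h$ is within $O(2^{-sJ})$ of the real part of a sum of $O(N^{3p}J^{2d})$ terms of the form
$$c(u)\ z^\kappa e^{\mathrm i\nabla\psi(u)\cdot z}\ e^{2\pi\mathrm i\,a(u)\cdot\bar y/N}\ b(u',\bar y),\qquad|\kappa|=O(J).\tag{13}$$

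**The network.** We work at resolution $L+J$. The terms (13) do not depend on the $dJ$ digits in $D_{L+J}\setminus D_L$. Each term is computed in the following order.

1. Read $B_\tau$ and form the indicator vector of $\bar y$.
2. Read the unused digits, applying matrices that do not depend on their values. The first matrix forms the array $\big(b(u^1,\bar y)\mathbf 1[\bar y=\bar y^0]\big)_{u^1,\bar y^0}$ of size $N^{2d}$, where $u^1$ ranges over the values of $u'$. The next $dJ/5$ matrices perform a radix-two fast Fourier transform in $\bar y^0$, with two nonzero entries per row. This gives $\big(b(u^1,\bar y)e^{2\pi\mathrm i\,a\cdot\bar y/N}\big)_{u^1,\,a\bmod N}$. One more matrix selects, for each of the $N^{2d}$ values $u^0$ of $u$, the entry with $u^1=(u^0)'$ and $a=a(u^0)$, and multiplies it by $c(u^0)$. The remaining matrices are identities.
3. Read the digits of $z$, and multiply the entry $u^0$ by $z^\kappa e^{\mathrm i\nabla\psi(u^0)\cdot z}$. The exponential factorizes over the digits. For the monomial, it suffices to carry the $O(J^d)$ monomials of no larger degree in the partial sum of $z$.
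4. Read $D_\tau$, discarding half of the entries at each digit, so as to select $u^0=u$.

There are $O(J)$ matrices, each with at most $CJ^CN^{2d}$ nonzero entries. All terms use the same tree, so their sum is represented by block diagonal matrices. Replacing complex numbers by real $2\times2$ blocks costs a constant factor. The sparse complexity is at most
$$CJ^CN^{2d+3p}=CJ^C2^{(2d+3p)J/5}.\qquad∎$$

### B.3 Proof of Corollary 4.4

The inclusion follows from Theorem 4.1(i). Let $\alpha>s/d_-$, and fix $0<\epsilon<1/4$ with $\alpha(d_--9\epsilon)>s$. With $g_J$ from Theorem 3.2, set
$$g=\sum_{l\ge1}2^{-l}g_{J_l}\in\mathcal H^s,\qquad\delta_l=\frac{2^{-l}\,2^{-sJ_l}}{3J_l}.$$
We choose an increasing sequence $J_l\ge l^2$ inductively, so large that:

- $2^{-sJ_l}\le\delta_{l-1}$ for $l\ge2$;
- the smooth function $\sum_{l'<l}2^{-l'}g_{J_{l'}}\circ h$ is uniformly within $\delta_l$ of a polynomial $P_l$ of degree at most $2^{\epsilon J_l/d}-1$ in each variable.

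The second condition can be met by Jackson's theorem. It implies $\operatorname{rank}_A(P_l)\le2^{\epsilon J_l}$ for all $A$. By the first condition, the terms of $g$ with index larger than $l$ have a sum bounded by $\delta_l$.

Let $l$ be large and let $f\in\Phi_c$ satisfy $\|g\circ h-f\|_2\le\delta_l$. Then $2^l(f-P_l)$ is within $J_l^{-1}2^{-sJ_l}$ of $g_{J_l}\circ h$. Theorem 3.2 gives
$$\operatorname{rank}_A(f)+2^{\epsilon J_l}\ge2^{w_{J_l}(A)-\epsilon J_l}\qquad\text{for all }A.$$
Taking $A=D_{\lfloor J_l/2\rfloor}$ shows that $f\ne0$. The left-hand side is then at most $2^{2\epsilon J_l}\operatorname{rank}_A(f)$, so $f$ satisfies (5) with $3\epsilon$ in place of $\epsilon$. By Lemma 4.2, $c\ge C^{-1}2^{(d_--9\epsilon)J_l}$.

Consequently, $E(g\circ h,\Phi_{c_l})\ge\delta_l$ for some integers $c_l\asymp2^{(d_--9\epsilon)J_l}$, and $c_l^\alpha\delta_l\to\infty$. ∎

## C Proof of Proposition 5.1

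We use three standard facts.

- A class of functions that are polynomials of degree at most $a$ in $c$ real parameters has pseudo-dimension at most $2c\log_2(12a)$ [3, Theorem 8.3]. Bounds of this kind were applied to tensor networks in [10].
- If a class is bounded by $R$ and has pseudo-dimension at most $P$, with $P\ge2$, then its empirical $L^1$ covering numbers at radius $\delta<R/2$ are at most $(CR/\delta)^{CP}$ [8, Theorem 9.4].
- Let $\widehat{\mathcal E}(f)=\widehat{\mathcal R}_n(f)-\widehat{\mathcal R}_n(f^\star)$. Suppose that $Y$ and a class $M$ are bounded by $R$, and that $N_M$ bounds the empirical $L^1$ covering numbers of $M$ at radius $1/(40Rn)$. Then, by [8, Theorem 11.4], for all $a>0$,
$$\mathbb P\Big(\exists f\in M:\ \mathcal E(f)\ge2\widehat{\mathcal E}(f)+a+\tfrac1n\Big)\le14\,N_M\exp\Big(-\frac{an}{2568R^4}\Big).$$

A function in $M_m$ is a polynomial of degree at most $|T|\le C_m$ in its $C_m$ parameters. Therefore
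$$\log N_{M_m}\le C\,C_m\log(2C_m)\log n .$$
A model of complexity $c$ is specified by its resolution, the parent and rank of each node, and its sparsity pattern. These are $O(c)$ integers of size $O(c)$. So the number $\mathcal N_c$ of models of complexity $c$ satisfies $\mathcal N_c\le\exp(Cc\log(2c))$.

Apply the third fact with $a=\mathrm{pen}(m)+t/n$. If $\lambda_0$ is large enough, the probability for the model $m$ is at most $\mathcal N_{C_m}^{-1}e^{-C_m}e^{-t/(2568R^4)}$. Summing over $m$ and integrating in $t$, we find that
$$U=\sup_m\sup_{f\in M_m}\big(\mathcal E(f)-2\widehat{\mathcal E}(f)-\mathrm{pen}(m)\big)_+$$
satisfies $\mathbb EU\le C/n$.

For any fixed $m$ and $f\in M_m$, the definition of $(\hat m,\hat f)$ gives
$$\mathcal E(\hat f)+\mathrm{pen}(\hat m)\le2\big(\widehat{\mathcal E}(\hat f)+\mathrm{pen}(\hat m)\big)+U\le2\big(\widehat{\mathcal E}(f)+\mathrm{pen}(m)\big)+\frac2n+U.$$
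We take expectations and use $\mathbb E\widehat{\mathcal E}(f)=\mathcal E(f)$. ∎
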